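\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mV}{\mathcal{V}}

\title{Optimal identification of the relevant subspace\\ in ill-posed linear regression}
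\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the extended latent factor framework the features split, up to an unknown rotation, into a part that is relevant for the response and an irrelevant part with arbitrary covariance. We determine how accurately the relevant subspace can be recovered. The answer is governed by an explicit relevance margin $\delta$, which involves neither the size of the irrelevant variances nor their distance from the relevant ones. For $n$ Gaussian observations of $p$ features, with at least half of the directions irrelevant and $\delta<1$, the minimax squared error in operator norm has order $\min\{1,p/(n\delta^2)\}$ for every configuration of the relevant factors. If moreover the signal-to-noise ratio is bounded and $(p+\log n)/(n\delta^2)\to0$, we find the exact asymptotic minimax constant in Frobenius norm. It is attained by a closed-form procedure that also finds the number of relevant factors. The same procedure estimates all population partial least squares (PLS) subspaces, with an error polynomial in their dimension. It extends to noisy latent factors, with an effective dimension in place of $p$. In contrast, the sample PLS subspaces can require a sample size exponential in the number of factors, however the algorithm is stopped.
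\end{abstract}

\section{Introduction}

A scientist who regresses a functional quantity on many correlated measurements often wants to know which collective variables drive it. In molecular dynamics these are motions of groups of atoms, and in genetics they are combinations of genotypes. The measurements also contain collective variables that have nothing to do with the response, and those may carry most of the variance. For the water channel studied by \citet{krivobokova2012}, principal component regression (PCR) missed the motions that govern the opening of the channel, while partial least squares (PLS) found them.

\citet{fk2023} explained this observation with the extended latent factor model
\begin{align}\label{eq:elfm}
 x=q+\sigma e+x_{y^\bot},\qquad y=q^t\alpha+\xi .
\end{align}
Here $q$ has low rank, $\sigma e$ and $\xi$ are noise terms, and the irrelevant features $x_{y^\bot}$ live in a complementary subspace and have arbitrary covariance. Their framework rests on the \emph{relevant subspace} $\mB_y$ and a nested sequence of \emph{parsimonious reductions} $\mB_s\subseteq\mB_y$, which population PLS computes exactly. Their sample bounds, like those of \citet{fk2025}, involve stability constants of Krylov spaces in the sense of \citet{carpraux1996}. These constants are not quantified and depend on the irrelevant features. Their stopping rule is shown not to exceed the number of factors, but it need not reach it. The identification problem behind the framework thus remains: how many observations are needed to separate the relevant directions from the irrelevant ones, and which method does so?

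Much of the theory of PLS concerns coefficients or predictions rather than subspaces; see \citet{singer2016}, \citet{cook2019}, \citet{hucker2025} and \citet{lu2026}. \citet{castelli2026} bounds the error of Krylov projections under fixed design, in terms of the conditioning of the Krylov basis. The relevant subspace is spanned by the relevant components of \citet{helland1990} and coincides with the predictor envelope of \citet{cook2013}. The latter authors derived the asymptotic distribution of a likelihood estimator for fixed $p$, and \citet{zhang2018} select the dimension consistently in the same regime. These likelihood methods solve nonconvex problems. The non-iterative method of \citet{zhang2023} selects individual principal components, and its guarantees require eigenvalue gaps. No gap between relevant and irrelevant eigenvalues is available when the irrelevant covariance is arbitrary. We know of no minimax result for the subspace in this setting.

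We make three contributions. The first is to determine the minimax error for the relevant subspace in the Gaussian model, separately for each configuration of the relevant factors and uniformly over the irrelevant covariance. Under the conditions stated in the abstract, Theorem~\ref{thm:minimax} gives its order for all sample sizes and its exact asymptotic constant. The second is an algorithm that attains this error. Its perturbation bound, Theorem~\ref{thm:pert}, is deterministic and has absolute constants. It covers the number of factors, the individual factors and all the parsimonious reductions. The third is to show that the PLS subspaces can be exponentially suboptimal. In a well-conditioned example with $r$ factors, order $r^3$ observations are necessary and sufficient, whereas PLS needs at least order $100^r$.

\section{Identification in the Extended Latent Factor Framework}\label{sec:frame}

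Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{assumption}[Model-Free, 2nd moments]\label{ass}
The pair $(x,y)\in\R^p\times\R$ is centered, has positive definite joint covariance matrix $\Gamma$, and satisfies $\sigma_{x,y}=\E(xy)\neq0$.
\end{assumption}

Degenerate features are covered by restricting them to their range. Put $\Sigma=\E(xx^t)$, $\sigma_y^2=\E y^2$, $\beta=\Sigma^{-1}\sigma_{x,y}$ and $\varsigma^2=\E(y-x^t\beta)^2$. Let $\mu_1>\dots>\mu_r$ be the distinct eigenvalues of $\Sigma$ whose eigenspaces are not orthogonal to $\beta$. Projecting $\beta$ onto these eigenspaces gives
\begin{align*}
 \beta=\gamma_1+\dots+\gamma_r,\qquad \gamma_i=a_iv_i,\quad a_i>0,\quad \|v_i\|=1,\quad \Sigma v_i=\mu_iv_i .
\end{align*}
We call $\gamma_1,\dots,\gamma_r$ the \emph{relevant factors} and write $V=(v_1,\dots,v_r)$ and $a=(a_1,\dots,a_r)^t$. The relevant subspace is the smallest $\Sigma$-invariant subspace containing $\sigma_{x,y}$, and the parsimonious reductions are the Krylov spaces $\mK_s(\Sigma,\sigma_{x,y})$. Hence
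\begin{align*}
 \mB_y=\spa\{\gamma_1,\dots,\gamma_r\},\qquad
 \mB_s=\spa\Big\{\sum_{i=1}^r\mu_i^{\,l}\gamma_i:1\le l\le s\Big\},\quad 1\le s\le r.
\end{align*}
Their orthogonal projections are denoted by $U_y$ and $U_s$.

Let $(\lambda_j,u_j)$, $r<j\le p$, be the eigenpairs of $\Sigma$ on $\mB_y^\bot$. The irrelevant variances $\lambda_j$ are arbitrary positive numbers and may coincide with relevant ones. We call $\theta=(\mu_1,\dots,\mu_r,a,\varsigma)$ the \emph{latent structure} of the pair.

\subsection{The Relevance Margin}

For $\lambda,\mu>0$ define
\begin{align*}
 g(\lambda,\mu)=\sqrt{\lambda/\mu}-\sqrt{\mu/\lambda},\qquad
 J(\lambda)=\diag\big(g(\lambda,\mu_i)^2\big)_{i\le r}+\frac{\lambda}{\varsigma^2}\,aa^t .
\end{align*}
The matrix $J(\lambda)$ is positive definite. For Gaussian data it is the Fisher information for tilting $\mB_y$ towards an irrelevant direction of variance $\lambda$, and it appears in the asymptotic variance of \citet{cook2013}. Set
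\begin{align}\label{eq:margin}
 \delta^2=1\wedge\min_{\lambda>0}\lambda_{\min}\big(J(\lambda)\big),\qquad
 \Omega=\max_{\lambda>0}\Tr J(\lambda)^{-1},\qquad
 \mV=\sum_{j>r}\Tr J(\lambda_j)^{-1}.
\end{align}
The extrema are attained because $\lambda_{\min}(J(\lambda))\to\infty$ at both ends of $(0,\infty)$. We call $\delta\in(0,1]$ the \emph{relevance margin}. It is a scale-invariant analogue of the distance to uncontrollability in control theory \citep{eising1984}. Both $\delta$ and $\Omega$ depend only on $\theta$, and $\mV\le(p-r)\Omega$. The next lemma makes them explicit. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:margin}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}
\item[(i)] $\log(\mu_i/\mu_{i+1})\ge\delta$ for all $i<r$.
\item[(ii)] For every $\lambda>0$,
\[
 J(\lambda)\succeq\tfrac12\diag\big(g(\lambda,\mu_i)^2+\delta^2\big),\qquad
 \sum_{i=1}^r\frac1{g(\lambda,\mu_i)^2+\delta^2}\le\frac C{\delta^2}.
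\]
In particular $\Omega\le C\delta^{-2}$. If $\delta<1$, then also $\Omega\ge\delta^{-2}$.
\item[(iii)] One has $1\vee\max_i\omega_i\le\delta^{-2}\le C(1\vee\max_i\omega_i)$, where
\[
 \omega_i=\frac{\varsigma^2}{\mu_ia_i^2}+\sum_{k\ne i}\frac{a_k^2}{a_i^2}\,\frac{\mu_i\mu_k}{(\mu_i-\mu_k)^2}.
\]
\end{enumerate}
\end{lemma}

A factor is therefore hard to identify when it explains little of the response, or when a comparable or stronger relevant factor has nearly the same variance. Part (iii) gives $\delta^2\le\mu_ia_i^2/\varsigma^2$ for all $i$. Thus $\delta<1$ as soon as one factor explains less variance than the residual has, and
\begin{align}\label{eq:snr}
 1+r\delta^2\le\sigma_y^2/\varsigma^2 .
\end{align}

\begin{example}\label{ex}
Let $r\ge2$, $\mu_i=2-(i-1)/r$, $a_i=r^{-1/2}$ and $\varsigma=1$. Then $\sigma_y^2\le3$ and all $\omega_i$ have order $r^2$. Hence $\delta<1$ has order $1/r$.
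\end{example}

\subsection{Limits of Identification}

Let $\mP(\theta,p)$ be the set of centered Gaussian laws on $\R^p\times\R$ that satisfy Assumption~\ref{ass} and have latent structure $\theta$. Its members differ in the orientation of the factors and in the irrelevant covariance. The data $(X,Y)\in\R^{n\times p}\times\R^n$ are $n$ independent draws. An estimator $\wh U$ is an orthogonal projection, of any rank, computed from the data.

\begin{theorem}\label{thm:lower}
Let $p>r$ and $\psi(t)=t/(1+2t)$. Fix a law in $\mP(\theta,p)$. For orthogonal $O$, let $\E_O$ denote expectation when the data are drawn from the law of $(Ox,y)$. Every estimator satisfies
\begin{align*}
 \sup_O\big(\E_O\|\wh U-OU_yO^t\|_F^2\big)^{1/2}\ge\psi\big(\sqrt{2\mV/n}\big).
\end{align*}
If $\delta<1$, every estimator also satisfies
\begin{align*}
 \sup_{\mP(\theta,p)}\big(\E\|\wh U-U_y\|^2\big)^{1/2}\ge\psi\Big(\sqrt{\frac{p-r}{n\delta^2}}\Big).
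\end{align*}
\end{theorem}

The proof uses the equivariant Cram\'er--Rao argument that \citet{wahl2021} developed for principal subspaces. Section~\ref{sec:method} gives matching upper bounds. The PLS subspaces face a much higher barrier. Write $\wh\Sigma=X^tX/n$ and $\wh\sigma_{x,y}=X^tY/n$.

\begin{theorem}\label{thm:pls}
Consider a law in $\mP(\theta,p)$, $p>r$, whose irrelevant variances all equal $\Lambda\ge20\mu_1$. Let $\wh U_{\mathrm{PLS},s}$ be the orthogonal projection onto $\mK_s(\wh\Sigma,\wh\sigma_{x,y})$. If
\begin{align*}
 Cp\le n\le\frac{\varsigma^2}{2000\,\sigma_y^2}\Big(\frac{\Lambda}{2\mu_1}\Big)^{2r-1},
\end{align*}
then $\min_s\|\wh U_{\mathrm{PLS},s}-U_y\|\ge\sqrt3/2$ with probability at least $4/5$. On the same event, this bound also holds for all leading eigenspaces of $\wh\Sigma$, which are the subspaces used by PCR.
\end{theorem}

The minimum over $s$ covers every stopping rule. In Example~\ref{ex} with $p=2r$ and $\Lambda=40$, the failure persists up to $n=10^{2r-1}/6000$, which exceeds $10^{45}$ for $r=25$. Stability constants for the sample Krylov spaces must therefore be exponentially large in this example. The theorem concerns the subspaces only and does not say that PLS predicts badly.

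\section{Spectral Splitting}\label{sec:method}

\subsection{The Algorithm and its Stability}

A sample eigenvector need not be close to any relevant factor, because sampling mixes directions of similar variance. We therefore locate the relevant \emph{variances} first, and then divide the least-squares solution among them.

The input is a positive definite estimate $\wh\Gamma$ of $\Gamma$ and a bandwidth $h>0$. Compute $\wh\Sigma,\wh\beta,\wh\varsigma$ from $\wh\Gamma$ as $\Sigma,\beta,\varsigma$ are computed from $\Gamma$. Let $(\wh\lambda_j,\wh u_j)$ be the eigenpairs of $\wh\Sigma$. Functions of symmetric matrices are defined by spectral calculus.

\begin{enumerate}
\item \emph{Detection.} With $\wh D_\lambda=g(\wh\Sigma,\lambda)^2+h^2I$, define the score
\begin{align*}
 \wh\pi(\lambda)=\frac{h^2\,\|\wh D_\lambda^{-1}\wh\beta\|^2}{\wh\varsigma^2/\lambda+\wh\beta^t\wh D_\lambda^{-1}\wh\beta}.
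\end{align*}
Go through the $\wh\lambda_j$ in decreasing order. Keep $\wh\lambda_j$ if $\wh\pi(\wh\lambda_j)\ge1/2$ and its logarithm is more than $3h$ away from the logarithms of all values kept so far. Call the kept values $m_1>\dots>m_{\wh r}$.

\item \emph{Pilot.} Let $\Pi_i$ project onto the span of the $\wh u_j$ with $|\log(\wh\lambda_j/m_i)|\le3h$. Set $\wh a_i=\|\Pi_i\wh\beta\|$ and $\wh\mu_i=\wh\beta^t\Pi_i\wh\Sigma\wh\beta/\wh a_i^2$.

\item \emph{Splitting.} Let $\wh\gamma_1,\dots,\wh\gamma_{\wh r}$ be the vectors $b_i$ that minimize
\begin{align}\label{eq:obj}
 \frac1{\wh\varsigma^2}\Big\|\wh\Sigma^{1/2}\Big(\sum_ib_i-\wh\beta\Big)\Big\|^2+\sum_i\frac{\|g(\wh\Sigma,\wh\mu_i)b_i\|^2}{\wh a_i^2}.
\end{align}
Explicitly, with $\phi_i$ extended by continuity,
\begin{align*}
 \wh\gamma_i=\phi_i(\wh\Sigma)\wh\beta,\qquad
 \phi_i(\lambda)=\frac{\wh a_i^2\,g(\lambda,\wh\mu_i)^{-2}}{\wh\varsigma^2/\lambda+\sum_k\wh a_k^2\,g(\lambda,\wh\mu_k)^{-2}}.
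\end{align*}

\item \emph{Reweighting.} Replace $\wh a_i$ by $\|\wh\gamma_i\|$ and repeat Step 3 once.
\end{enumerate}

The output $\wh U_y$ projects onto the span of the $\wh\gamma_i$, and $\wh U_s$ projects onto $\spa\{\sum_i\wh\mu_i^{\,l}\wh\gamma_i:1\le l\le s\}$. If a step is undefined, the output is zero. Given the eigendecomposition of $\wh\Sigma$, all steps are in closed form. The criterion \eqref{eq:obj} resembles the variational mode decomposition of \citet{dz2014} in signal processing, but here the weights are dictated by $J$.

We measure the error of the input on the relative scale
\begin{align*}
 \wh\eps=\|\Gamma^{-1/2}\wh\Gamma\Gamma^{-1/2}-I\|.
\end{align*}

\begin{theorem}\label{thm:pert}
There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{ass} hold and $C_0\wh\eps\le h\le\delta/C_0$. Then $\wh r=r$, and for all $1\le i,s\le r$,
\begin{align*}
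 \Big|\log\frac{\wh\mu_i}{\mu_i}\Big|\le C\wh\eps,\qquad
 \frac{\|\wh\gamma_i-\gamma_i\|}{\|\gamma_i\|}\le C\frac{\wh\eps}\delta,\qquad
 \|\wh U_y-U_y\|\le C\frac{\wh\eps}\delta,\qquad
 \|\wh U_s-U_s\|\le Cs^2\frac{\wh\eps}\delta .
\end{align*}
\end{theorem}

The third bound plays the role of the theorem of \citet{davis1970}, with the relevance margin replacing the eigenvalue gap. The dimension, the condition number of the relevant features and the irrelevant covariance do not enter the constants. The fourth bound shows that the parsimonious reductions can be estimated with exactly $s$ components at a cost polynomial in $s$. Since the result is deterministic, it applies to any covariance estimate, including those designed for dependent or heavy-tailed data.

\subsection{Sample Spectral Splitting}

From now on, $\wh\Gamma$ is the empirical second-moment matrix of $(x,y)$. For Gaussian data $\wh\eps$ has order $\sqrt{p/n}$ when $p\le n$, whatever $\Gamma$ is. The bandwidth can therefore be chosen without knowing the distribution.

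\begin{theorem}\label{thm:risk}
There is an absolute constant $C_1$ such that, with $h=C_1\sqrt{(p+\log n)/n}$, the following holds for every law in $\mP(\theta,p)$. If $n\delta^2\ge C(p+\log n)$, then $\wh r=r$ with probability at least $1-n^{-3}$, and
\begin{align*}
 \big(\E\|\wh U_y-U_y\|_F^2\big)^{1/2}\le\sqrt{\frac{2\mV}n}+C\sqrt{1+r\delta^2}\;\frac{\sqrt{p(p+\log n)}}{n\delta^2}.
\end{align*}
\end{theorem}

For each irrelevant spectrum, the leading term is that of Theorem~\ref{thm:lower}. That lower bound holds even for estimators that know $\theta$ and all eigenvalues, while the algorithm knows none of these. Taking the worst irrelevant spectrum gives our main result.

\begin{theorem}\label{thm:minimax}
Let $\theta$ be any latent structure with $\delta<1$, and let $p\ge2r$.
\begin{enumerate}
\item[(i)] For every $n\ge1$,
\begin{align*}
 c\Big(1\wedge\frac p{n\delta^2}\Big)\le\inf_{\wh U}\sup_{\mP(\theta,p)}\E\|\wh U-U_y\|^2\le C\Big(1\wedge\frac p{n\delta^2}\Big).
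\end{align*}
\item[(ii)] Let $\theta$, $r$ and $p$ vary with $n$ so that $(1+r\delta^2)(p+\log n)/(n\delta^2)\to0$. Then
\begin{align*}
 \inf_{\wh U}\sup_{\mP(\theta,p)}\E\|\wh U-U_y\|_F^2=\{1+o(1)\}\,\frac{2(p-r)}n\,\max_{\lambda>0}\Tr J(\lambda)^{-1},
\end{align*}
and the estimator of Theorem~\ref{thm:risk} attains this value.
\end{enumerate}
\end{theorem}

By part (i), uniformly consistent identification over these classes is possible if and only if $n\delta^2/p\to\infty$. By \eqref{eq:snr}, part (ii) covers this whole range when $\sigma_y/\varsigma$ is bounded and $p\ge\log n$. In that range the Frobenius and operator norm risks have the same order, so summing over the $r$ principal angles costs no factor $r$. In Example~\ref{ex} with $p=2r$, the sample size needed for a small fixed error has order $r^3$. This should be compared with Theorem~\ref{thm:pls}.

We now return to model \eqref{eq:elfm}, in which $\Sigma$ may be singular and $p$ may exceed $n$. Adding $\tau I$ to a covariance matrix leaves its Krylov spaces unchanged. This allows us to replace $p$ by the effective dimension
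\begin{align*}
 N_\tau=\Tr\{\Sigma(\Sigma+\tau I)^{-1}\},
\end{align*}
to which each direction contributes at most one, however large its variance.

\begin{theorem}\label{thm:elfm}
In model \eqref{eq:elfm}, let $q,e,x_{y^\bot},\xi$ be independent, centered and Gaussian, with $\|\Sigma_e\|\le1$ and $\sigma_\xi^2=\E\xi^2>0$. Assume that $x_{y^\bot}$ is orthogonal to the latent range $\mR(\Sigma_q)$, and that this range has dimension $r_q\ge1$ and equals $\mK_{r_q}(\Sigma_q,\sigma_{q,y})$. Let $\delta_q$ be the relevance margin of $(q,y)$ on $\mR(\Sigma_q)$. For $0<\tau\le\lambda_{r_q}(\Sigma_q)$ and $0<\nu<1$, put
\begin{align*}
 \delta_*=\frac{\sigma_\xi}{\sigma_y}\,\delta_q,\qquad
 \eta=\frac{\sigma^2}\tau+\sqrt{\frac{N_\tau+1+\log(1/\nu)}n}.
\end{align*}
Run the algorithm with $\wh\Sigma+\tau I$ in place of the block $\wh\Sigma$ of $\wh\Gamma$, and with $C\eta\le h\le\delta_*/C$. Then, with probability at least $1-\nu$, one has $\wh r=r_q$ and
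\begin{align*}
 \|\wh U_y-U_q\|\le C\frac\eta{\delta_*},\qquad
 \|\wh U_s-U_{q,s}\|\le Cs^2\frac\eta{\delta_*},\quad1\le s\le r_q .
\end{align*}
Here $U_q$ and $U_{q,s}$ project onto $\mR(\Sigma_q)$ and $\mK_s(\Sigma_q,\sigma_{q,y})$.
\end{theorem}

The condition on the latent range is also used by \citet{fk2023}. For $\tau=\lambda_{r_q}(\Sigma_q)$, the first term of $\eta$ is their inverse signal-to-noise ratio. The factor $1/\delta_*$ takes the place of the Krylov stability constants. It is explicit and depends only on the latent pair $(q,y)$.

\section{Discussion}

For Gaussian data, irrelevant features affect the worst-case identification error only through their number. The rest of the difficulty is captured by the relevance margin. The exponential instability of the sample Krylov spaces belongs to the PLS algorithm, since their population counterparts can be estimated at polynomial cost.

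Some questions remain. The threshold $p/\delta^2$ is sharp for the least favorable irrelevant spectrum, but a given spectrum may allow identification earlier. We do not claim that this threshold is optimal for estimating $r$ alone, nor that the factor $s^2$ is necessary. The absolute constants, including the one in the bandwidth, have not been optimized, and we have not studied the method numerically.

\appendix

\section{Auxiliary Results}

\subsection{Random Vectors}

\begin{lemma}[\citealp{kl2017}]\label{lem:kl}
Let $\wh S$ be the empirical second-moment matrix of $n$ independent centered Gaussian vectors with covariance $S$, and let $\rho=\Tr S/\|S\|$. For $t\ge1$, with probability at least $1-\exp(-t)$,
\[
 \|\wh S-S\|\le C\|S\|\Big\{\sqrt{\frac{\rho+t}n}+\frac{\rho+t}n\Big\}.
\]
\end{lemma}

Taking $S=I_{p+1}$ bounds $\wh\eps$ for every law in $\mP(\theta,p)$. In particular, $\E\wh\eps^2\le Cp/n$ when $p\le n$.

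\subsection{Numerical Perturbation Theory}

Since $g(\lambda,\mu)=2\sinh\{\frac12\log(\lambda/\mu)\}$, we have
\begin{align}\label{eq:g}
 |g(\lambda,\mu)|\ge|\log(\lambda/\mu)|,\qquad
 \Big|\frac{\partial g}{\partial\log\lambda}\Big|=\Big|\frac{\partial g}{\partial\log\mu}\Big|\le1+|g|,\qquad
 \frac\lambda\mu\le2+g^2,
\end{align}
and
\begin{align}\label{eq:g2}
 |g(\lambda,\mu')|\ge c\,|g(\mu,\mu')|\quad\text{if }\ |\log(\lambda/\mu)|\le1\wedge\tfrac12|\log(\mu/\mu')|.
\end{align}
The feature block of $\Gamma^{-1}$ is $\Sigma^{-1}+\beta\beta^t/\varsigma^2$. Writing $\bar w=(w^t,0)^t$ for $w\in\R^p$, we get
\begin{align}\label{eq:joint}
 \|g(\Gamma,\lambda)\bar w\|^2=\|g(\Sigma,\lambda)w\|^2+\lambda(\beta^tw)^2/\varsigma^2 .
\end{align}
For $w=Vz$ this equals $z^tJ(\lambda)z$.

\begin{lemma}\label{lem:mult}
Let $S\succ0$ and $\wh S=S^{1/2}(I+F)S^{1/2}$, where $F$ is symmetric and $\|F\|\le\eps$. If $2\eps\le h\le1$, then for all $\lambda>0$,
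\[
 (1-2\eps/h)^2\{g(S,\lambda)^2+h^2I\}\preceq g(\wh S,\lambda)^2+h^2I\preceq(1+2\eps/h)^2\{g(S,\lambda)^2+h^2I\}.
\]
\end{lemma}
\begin{proof}
For a vector $w$ let $w_\pm=(S/\lambda)^{\pm1/2}w$, so that $w_+^tw_-=\|w\|^2$. Expanding the squares gives
\[
 \|g(S,\lambda)w\|=\|w_+-w_-\|,\qquad \|g(\wh S,\lambda)w\|=\|(I+F)^{1/2}w_+-(I+F)^{-1/2}w_-\|.
\]
As $\|(I+F)^{\pm1/2}-I\|\le\eps$, these two numbers differ by at most $\eps(\|w_+\|+\|w_-\|)$. Moreover,
\begin{align}\label{eq:pm}
 \|w_+\|^2+\|w_-\|^2=\|g(S,\lambda)w\|^2+2\|w\|^2 .
\end{align}
The difference is thus at most $(2\eps/h)\{\|g(S,\lambda)w\|^2+h^2\|w\|^2\}^{1/2}$. The triangle inequality in $\R^2$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:sob}
Let $\mathcal I\subseteq\R$ be an interval of length at least $\delta$, let $k:\mathcal I\to\R^m$ be continuously differentiable, and let $B\in\R^{p\times m}$. For orthonormal vectors $w_j$ with $\Pi=\sum_jw_jw_j^t$ and arbitrary points $t_j\in\mathcal I$,
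\[
 \sum_j\{w_j^tBk(t_j)\}^2\le2\int_{\mathcal I}\big\{\delta^{-1}\|\Pi Bk(t)\|^2+\delta\|\Pi Bk'(t)\|^2\big\}\,dt .
\]
\end{lemma}
\begin{proof}
Put $\varphi(t)=w_j^tBk(t)$. On a subinterval of length $\delta$ containing $t_j$ we have $|\varphi(t_j)|\le\delta^{-1}\int|\varphi|+\int|\varphi'|$. Hence $\varphi(t_j)^2\le2\int_{\mathcal I}(\delta^{-1}\varphi^2+\delta\varphi'^2)$. Now sum over $j$.
\end{proof}

Finally, let $V$ have orthonormal columns and let $\|Z\|\le1/2$. Let $U$ and $\wh U$ project onto the ranges of $V$ and $V+Z$. They have equal rank, and $(I-U)\wh U=(I-U)Z(V+Z)^\dagger$. Therefore
\begin{align}\label{eq:sub}
 \|\wh U-U\|\le2\|Z\|,\qquad \|\wh U-U\|_F\le\frac{\sqrt2\,\|(I-U)Z\|_F}{1-\|Z\|}.
\end{align}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:frame}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:margin}}]
(i) Put $\ell=\log(\mu_i/\mu_{i+1})$. Test $J(\sqrt{\mu_i\mu_{i+1}})$ on a unit vector supported on $\{i,i+1\}$ and orthogonal to $a$. This gives $\delta\le2\sinh(\ell/4)$. Since $\delta\le1$, it follows that $\ell\ge\delta$.

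(ii) Average the inequalities $J\succeq\diag(g^2)$ and $J\succeq\delta^2I$. The bound on the sum follows from (i) and \eqref{eq:g}. The statements on $\Omega$ are then immediate from \eqref{eq:margin}.

(iii) For $\lambda\notin\{\mu_k:k\ne i\}$ let
\begin{align}\label{eq:omega}
 \omega_i(\lambda)=\frac1{a_i^2}\Big\{\frac{\varsigma^2}\lambda+\sum_{k\ne i}\frac{a_k^2}{g(\lambda,\mu_k)^2}\Big\},
\end{align}
so that $\omega_i=\omega_i(\mu_i)$. The Cauchy--Schwarz inequality applied to $a_iz_i=a^tz-\sum_{k\ne i}a_kz_k$ gives $z_i^2\le\omega_i(\lambda)\,z^tJ(\lambda)z$. At $\lambda=\mu_i$ equality is attained by some $z\ne0$, because $a^tz$ and the $z_k$, $k\ne i$, are independent linear forms. Thus $[J(\lambda)^{-1}]_{ii}\le\omega_i(\lambda)$, with equality at $\mu_i$. This proves the first inequality.

For the second, let $d^{-2}=1\vee\max_i\omega_i$. From $\omega_i\omega_k\ge g(\mu_i,\mu_k)^{-4}$ we get $|g(\mu_i,\mu_k)|\ge d$ for $i\neq k$. Hence the points $\log\mu_i$ are at least $d/2$ apart. Given $\lambda$, at most one index has $|\log(\lambda/\mu_i)|<d/4$, and for it $\omega_i(\lambda)\le Cd^{-2}$ by \eqref{eq:g2}. All other indices satisfy $[J(\lambda)^{-1}]_{kk}\le g(\lambda,\mu_k)^{-2}$, and these terms sum to at most $Cd^{-2}$. So $\delta^{-2}\le1\vee\Omega\le Cd^{-2}$.
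\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Average over the Haar measure to obtain $\wt U(X,Y)=\int O^t\wh U(XO^t,Y)O\,dO$. This statistic is bounded and symmetric, and $\wt U(XO^t,Y)=O\wt U(X,Y)O^t$. By convexity, its risk at the fixed law is at most the supremum over $O$ of the risks of $\wh U$, in either norm. Put $\bar U=\E\wt U$ and $b=\|\bar U-U_y\|$.

Fix $j>r$ and $z\in\R^r$. Let $w=Vz$ and $G=u_jw^t-wu_j^t$, and rotate the features by $\exp(tG)$. Since $\Gamma\bar u_j=\lambda_j\bar u_j$, the derivative of the joint covariance at $t=0$ is
\[
 \dot\Gamma=\bar u_jm^t+m\bar u_j^t,\qquad m=(\Gamma-\lambda_jI)\bar w\perp\bar u_j .
\]
By \eqref{eq:joint}, the Fisher information of one observation is
\[
 \tfrac12\Tr\{(\Gamma^{-1}\dot\Gamma)^2\}=\lambda_j^{-1}m^t\Gamma^{-1}m=z^tJ(\lambda_j)z.
\]
The score of the sample is therefore $z^tS_j$, for a centered random vector $S_j$ with covariance $nJ(\lambda_j)$.

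Under the rotated law, $\wt U$ has mean $\exp(tG)\bar U\exp(-tG)$. Differentiating at zero yields $\E(\wt U\,z^tS_j)=G\bar U-\bar UG$. Multiply by $V^t$ on the left and by $u_j$ on the right. As $z$ is arbitrary,
\begin{align}\label{eq:cr}
 \E\big(V^t\wt Uu_j\,S_j^t\big)=V^t\bar UV-(u_j^t\bar Uu_j)I\succeq(1-2b)I .
\end{align}
Let $\varrho^2=\E\|\wt U-U_y\|_F^2$. Then $b\le\varrho$ and $\varrho^2\ge2\sum_{j>r}\E\|V^t\wt Uu_j\|^2$. By \eqref{eq:cr} and the Cauchy--Schwarz inequality,
\[
 (1-2\varrho)\mV\le\sum_{j>r}\E\big\langle V^t\wt Uu_j,\,J(\lambda_j)^{-1}S_j\big\rangle\le\varrho\sqrt{n\mV/2}.
\]
Solving for $\varrho$ gives the first claim.

If $\delta<1$, choose $\lambda$ and a unit vector $z$ with $z^tJ(\lambda)z=\delta^2$, and set all irrelevant variances equal to $\lambda$. Now let $\varrho^2=\E\|\wt U-U_y\|^2$. Again $b\le\varrho$, and $\varrho^2\ge\sum_{j>r}\E(z^tV^t\wt Uu_j)^2$. By \eqref{eq:cr},
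\[
 (1-2\varrho)(p-r)\le\sum_{j>r}\E\{(z^tV^t\wt Uu_j)(z^tS_j)\}\le\varrho\sqrt{n(p-r)\delta^2}.
\]
This gives the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pls}}]
By Lemma~\ref{lem:kl}, $\wh\eps\le1/10$ with probability at least $0.9$. Let $\wh u_1$ be the leading eigenvector of $\wh\Sigma$. Given $X$, the variable $\wh u_1^t\wh\Sigma^{-1/2}\wh\sigma_{x,y}$ is Gaussian with variance $\varsigma^2/n$. Its square thus exceeds $\varsigma^2/(100n)$ with probability at least $0.9$. We work on the intersection of these events.

The $p-r$ leading eigenvalues of $\wh\Sigma$ are at least $0.9\Lambda$, and the others are at most $1.1\mu_1$. Let $\Pi$ project onto the $p-r$ leading eigenvectors. A unit vector $v\in\mB_y$ satisfies $0.9\Lambda\|\Pi v\|^2\le v^t\wh\Sigma v\le1.1\mu_1$, so $\|U_y\Pi\|\le1/4$. Every leading eigenspace contains $\wh u_1$, which proves the statement on PCR.

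Let $w=\wh\Sigma^{r-1}\wh\sigma_{x,y}$. Since $\|\wh\Sigma^{-1/2}\wh\sigma_{x,y}\|^2\le\|Y\|^2/n\le1.1\sigma_y^2$,
\[
 \frac{\|(I-\Pi)w\|^2}{\|\Pi w\|^2}\le\Big(\frac{11\mu_1}{9\Lambda}\Big)^{2r-1}\frac{110\,n\sigma_y^2}{\varsigma^2}\le\frac1{16}.
\]
Hence $\|U_yw\|\le\|w\|/2$. For $s\ge r$ the sample Krylov space contains $w$, which gives the bound. For $s<r$ its dimension is smaller than that of $\mB_y$, so the distance is one.
\end{proof}

\subsection{Proofs for Section~\ref{sec:method}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pert}}]
Write $\eps=\wh\eps$. The constants $C$ below do not depend on $C_0$, which is taken sufficiently large. Define $E$, $f$, $T$ and $\Xi$ by
\[
 \wh\Sigma=\Sigma^{1/2}(I+E)\Sigma^{1/2},\quad \wh\Sigma(\wh\beta-\beta)=\varsigma\,\Sigma^{1/2}f,\quad T=\wh\Sigma^{-1/2}\Sigma^{1/2},\quad \Xi=(EV,\,-f).
\]
In the whitened coordinates $(\Sigma^{-1/2}x,(y-x^t\beta)/\varsigma)$, the matrix $(E,f)$ consists of the first $p$ rows of $\wh\Gamma-\Gamma$. Thus $\|E\|\le\eps$, $\|\Xi\|\le\eps$ and $\|T\|\le2$. Also $|\wh\varsigma^2/\varsigma^2-1|\le\eps$, since both residual variances are minima of the respective quadratic forms. Direct multiplication gives
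\begin{align}\label{eq:exact}
 g(\wh\Sigma,\mu_k)v_k=TEv_k,\qquad \wh\Sigma^{1/2}(\wh\beta-\beta)=\varsigma\,Tf .
\end{align}

\emph{Detection.} Let $D_\lambda=g(\Sigma,\lambda)^2+h^2I$ and $H_\lambda=D_\lambda+\lambda\beta\beta^t/\varsigma^2$, and define $\wh H_\lambda$ likewise. By the Sherman--Morrison formula,
\[
 \wh\pi(\lambda)=h^2\|\wh D_\lambda^{-1}-\wh H_\lambda^{-1}\|.
\]
Apply Lemma~\ref{lem:mult} to $\Sigma$ and, using \eqref{eq:joint}, to $\Gamma$. It shows that $h^2\|\wh D_\lambda^{-1}-D_\lambda^{-1}\|$ and $h^2\|\wh H_\lambda^{-1}-H_\lambda^{-1}\|$ are at most $C\eps/h$. The matrices $D_\lambda$ and $H_\lambda$ leave $\mB_y$ invariant and agree on $\mB_y^\bot$. On $\mB_y$ we have $H_\lambda\succeq\delta^2I$. Therefore, for all $\lambda>0$,
\[
 \Big|\wh\pi(\lambda)-\max_{i\le r}\frac{h^2}{g(\lambda,\mu_i)^2+h^2}\Big|\le\frac{h^2}{\delta^2}+C\frac\eps h\le\frac1{10}.
\]
Measure distances between eigenvalues on the logarithmic scale. Any value with score at least $1/2$ is within $1.25h$ of some $\mu_i$. Conversely, since $(1-\eps)\Sigma\preceq\wh\Sigma\preceq(1+\eps)\Sigma$, each $\mu_i$ is within $2\eps$ of an eigenvalue of $\wh\Sigma$, and that eigenvalue has score above $1/2$. By Lemma~\ref{lem:margin}(i), exactly one value is kept near each $\mu_i$. Hence $\wh r=r$. The projection $\Pi_i$ includes all eigenvalues within $h$ of $\mu_i$, and none farther than $5h$.

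\emph{Pilot.} Let $\mathcal I_i=\{t:|t-\log\mu_i|\le\delta/2\}$. For $t\in\mathcal I_i$ and $\lambda=\exp(t)$, define $k_i(t)\in\R^{r+1}$ as follows. Its $l$th entry is $a_l/g(\lambda,\mu_l)$ for $l\le r$, $l\ne i$; its $i$th entry is zero; its last entry is $-\varsigma/\sqrt\lambda$. Then $\|k_i(t)\|^2=a_i^2\omega_i(\lambda)$ by \eqref{eq:omega}. Lemma~\ref{lem:margin}, \eqref{eq:g} and \eqref{eq:g2} give
\begin{align}\label{eq:ki}
 \|k_i(t)\|+\delta\|k_i'(t)\|\le Ca_i/\delta,\qquad t\in\mathcal I_i .
\end{align}
By \eqref{eq:exact}, $\wh u_j^t(\wh\beta-\gamma_i)=\wh u_j^tT\Xi\,k_i(\log\wh\lambda_j)$ whenever $\wh u_j$ lies in the range of $\Pi_i$. Lemma~\ref{lem:sob} shows that $\rho_i=\Pi_i(\wh\beta-\gamma_i)$ satisfies
\begin{align}\label{eq:rho}
 \|\rho_i\|^2\le2\int_{\mathcal I_i}\big\{\delta^{-1}\|\Pi_iT\Xi k_i\|^2+\delta\|\Pi_iT\Xi k_i'\|^2\big\}\,dt\le C\frac{a_i^2\eps^2}{\delta^2}.
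\end{align}
Also $\|(I-\Pi_i)v_i\|\le h^{-1}\|g(\wh\Sigma,\mu_i)v_i\|\le2\eps/h$. Since $\Pi_i\wh\beta=a_i\Pi_iv_i+\rho_i$, we obtain $|\wh a_i/a_i-1|\le C\eps/h$.

Put $\Delta_i=\log(\wh\mu_i/\mu_i)$. The number $\wh\mu_i$ is the Rayleigh quotient of $\Pi_i\wh\beta$, so
\begin{align}\label{eq:Delta}
 |\Delta_i|\le\frac C{a_i}\|g(\wh\Sigma,\mu_i)\Pi_i\wh\beta\|\le C\Big(\|\Pi_iTEv_i\|+\frac{h\|\rho_i\|}{a_i}\Big)\le C\eps .
\end{align}
This is the first bound of the theorem.

\emph{Splitting.} Substitute $b_i=a_i(v_i+z_i)$ in \eqref{eq:obj}, and put $Z=(z_1,\dots,z_r)$. The matrix $Q=(I+E)^{1/2}T^t$ is orthogonal and satisfies $Q\wh\Sigma^{\pm1/2}=(I+E)^{\pm1/2}\Sigma^{\pm1/2}$. The criterion becomes $\|(\wt\mM Z+\wt\Xi)S\|_F^2$, where $S=\diag(a_1/\wh a_1,\dots,a_r/\wh a_r,\varsigma/\wh\varsigma)$ and
\begin{align*}
 \wt\mM Z&=Q\big(g(\wh\Sigma,\wh\mu_1)z_1,\dots,g(\wh\Sigma,\wh\mu_r)z_r,\ \wh\Sigma^{1/2}Za/\varsigma\big),\\
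 \wt\Xi&=\big((I+E)^{1/2}V\exp(-\Delta/2)-(I+E)^{-1/2}V\exp(\Delta/2),\ -(I+E)^{-1/2}f\big).
\end{align*}
Here $\Delta=\diag(\Delta_i)$. A Taylor expansion gives
\begin{align}\label{eq:Xi}
 \|\wt\Xi-\Xi+(V\Delta,0)\|\le C\eps^2,\qquad \|\wt\Xi\|\le C\eps .
\end{align}
Define $(r+1)\times r$ matrices
\[
 M(\lambda)=\begin{pmatrix}\diag(g(\lambda,\mu_i))\\ \sqrt\lambda\,a^t/\varsigma\end{pmatrix},\qquad
 \wh M(\lambda)=S\begin{pmatrix}\diag(g(\lambda,\wh\mu_i))\\ \sqrt\lambda\,a^t/\varsigma\end{pmatrix}.
\]
Then $M^tM=J$, so $\|z\|\le\|Mz\|/\delta$. Let primes denote derivatives in $t=\log\lambda$. From \eqref{eq:g} and \eqref{eq:Delta},
\begin{align}\label{eq:M}
 \|(\wh M-M)z\|\le C\Big(\|S-I\|+\frac\eps\delta\Big)\|Mz\|\le\frac12\|Mz\|,\qquad \|\wh M'z\|\le\frac C\delta\|\wh Mz\|.
\end{align}
In the eigenbasis of $\wh\Sigma$ the criterion separates into
\[
 \sum_{j=1}^p\|\wh M(\wh\lambda_j)Z^t\wh u_j+S\wt\Xi^tQ\wh u_j\|^2 .
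\]
From now on $Z$ is the minimizer. Fix a unit vector $w\in\R^r$ and set $k(t)=\wh M(\wh M^t\wh M)^{-1}w$. Then
\[
 \wh u_j^tZw=-\wh u_j^tQ^t\wt\Xi S\,k(\log\wh\lambda_j).
\]
By \eqref{eq:M} and Lemma~\ref{lem:margin}(ii),
\[
 \int_\R\|k\|^2dt\le4\int_\R w^tJ^{-1}w\,dt\le8\sum_iw_i^2\int_\R\frac{dt}{(t-\log\mu_i)^2+\delta^2}=\frac{8\pi}\delta .
\]
With $B=\wh M'\wh M^\dagger$, differentiation gives $k'=(I-\wh M\wh M^\dagger)Bk-B^tk$. By \eqref{eq:M}, $\|B\|\le C/\delta$, so $\|k'\|\le C\|k\|/\delta$. Lemma~\ref{lem:sob} on $\R$ and \eqref{eq:Xi} now bound $\|Zw\|^2$ by $C\eps^2/\delta^2$. Hence
\begin{align}\label{eq:Z}
 \|Z\|\le C\eps/\delta .
\end{align}

\emph{Reweighting.} By \eqref{eq:Z}, the new weights satisfy $\|S-I\|\le C\eps/\delta$. The preceding argument applies again and gives \eqref{eq:Z} for the final $Z$. Since $\wh\gamma_i-\gamma_i=a_iz_i$, the second bound follows. The third follows from \eqref{eq:sub}.

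\emph{Parsimonious reductions.} We may assume $s^2\eps/\delta\le1$. Let $\mathcal L,\wh{\mathcal L}\subseteq\R^r$ be the column spaces of the $r\times s$ matrices $(a_i\mu_i^{\,l})$ and $(a_i\wh\mu_i^{\,l})$. Then $\mB_s=V\mathcal L$, and the range of $\wh U_s$ is $(V+Z)\wh{\mathcal L}$. By \eqref{eq:sub} and \eqref{eq:Z}, it suffices to compare $\mathcal L$ with $\wh{\mathcal L}$.

The maximal minors of the first matrix are Vandermonde determinants, which also underlie the PLS formulas of \citet{blazere2014}:
\[
 P_A=\pm\prod_{i\in A}a_i\mu_i\prod_{i<k\in A}(\mu_i-\mu_k),\qquad A\subseteq\{1,\dots,r\},\quad|A|=s .
\]
Lemma~\ref{lem:margin}(i) gives $\mu_i-\mu_k\ge\delta\mu_i/2$ for $i<k$. By \eqref{eq:Delta}, replacing $\mu$ by $\wh\mu$ multiplies each factor by $1+O(\eps/\delta)$. The vectors of minors thus satisfy $\|\wh P-P\|\le Cs^2(\eps/\delta)\|P\|$. By the Cauchy--Binet formula, the absolute cosine of the angle between $P$ and $\wh P$ is the product of the cosines of the principal angles between $\mathcal L$ and $\wh{\mathcal L}$. The sine of the largest principal angle is therefore at most $Cs^2\eps/\delta$.
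\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:risk}}]
By Lemma~\ref{lem:kl} we can choose $C_1$ so that the event $\mathcal G=\{C_0\wh\eps\le h\}$ has probability at least $1-n^{-3}$. The condition on $n$ ensures $h\le\delta/C_0$. On $\mathcal G$ we have $\wh r=r$, and we use the notation of the previous proof with the final weights $S$.

\emph{Linearization.} We follow the perturbation analysis of least squares by \citet{wedin1973}, on the space of matrices with the Frobenius inner product. Define
\[
 \mM Z=\big(g(\Sigma,\mu_1)z_1,\dots,g(\Sigma,\mu_r)z_r,\ \Sigma^{1/2}Za/\varsigma\big),\qquad \mA Z=(\wt\mM Z)S .
\]
In the eigenbasis $v_1,\dots,v_r,u_{r+1},\dots,u_p$, the map $\mM$ acts as $M(\lambda)$ on each row with eigenvalue $\lambda$. In particular, $\|\mM Z\|_F\ge\delta\|Z\|_F$. The formula for $Q\wh\Sigma^{\pm1/2}$, together with \eqref{eq:pm} and \eqref{eq:Delta}, shows that every $p\times r$ matrix $W$ satisfies
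\begin{align}\label{eq:ops}
 \|\wt\mM W-\mM W\|_F\le C\eps(\|\mM W\|_F+\|W\|_F),\qquad
 \|\mA W-\mM W\|_F\le C\frac\eps\delta\|\mM W\|_F .
\end{align}
Put
\[
 Z_0=-\mM^\dagger\Xi,\qquad R_0=\mM Z_0+\Xi,\qquad R=R_0-(V\Delta,0).
\]
The residual $R_0$ is orthogonal to the range of $\mM$. So is $(V\Delta,0)$, because $g(\Sigma,\mu_i)v_i=0$. Moreover $\|\mM Z_0\|_F\le\|\Xi\|_F\le\sqrt{r+1}\,\eps$. Hence \eqref{eq:Xi} and \eqref{eq:ops} give
\[
 \wt\mM Z_0+\wt\Xi=R+F,\qquad \|F\|_F\le C(\sqrt r\,\eps^2+\eps\|Z_0\|_F).
\]
Let $W=Z-Z_0$. The normal equations imply $\langle\mA W,\mA W+(R+F)S\rangle=0$. Since $\langle\mM W,R\rangle=0$,
\begin{align*}
 \|\mA W\|_F^2&=-\langle\mA W-\mM W,R\rangle-\langle\mA W,R(S-I)+FS\rangle\\
 &\le C\|\mA W\|_F\Big(\frac\eps\delta\|R\|_F+\|F\|_F\Big).
\end{align*}
Using $\|\mA W\|_F\ge\delta\|W\|_F/2$ and $\eps\le h$, we conclude that on $\mathcal G$
\begin{align}\label{eq:lin}
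 \|Z-Z_0\|_F\le C\frac h{\delta^2}\big(\|R_0\|_F+\|\Delta\|_F+\sqrt r\,\delta\eps+\delta\|Z_0\|_F\big).
\end{align}

\emph{Moments of the linear terms.} The matrices $\Xi$, $Z_0$ and $R_0$ are defined on the whole sample space. The matrix $\Xi$ is, up to the sign of its last column, a block of a centered white sample covariance matrix. In the eigenbasis above, each of its irrelevant rows has covariance $I/n$, and each of its relevant rows has covariance at most $2I/n$. Each row of $R_0$ is a deterministic rank-one projection of the corresponding row of $\Xi$. Therefore
\begin{align}\label{eq:mom}
 \E\|(I-U_y)Z_0\|_F^2=\frac\mV n,\qquad \E\|Z_0\|_F^2\le\frac{2p\Omega}n\le\frac{Cp}{n\delta^2},\qquad \E\|R_0\|_F^2\le\frac{2p}n .
\end{align}

\emph{The estimated variances.} On $\mathcal G$, Lemma~\ref{lem:mult} with bandwidth $\delta$ gives
\[
 \wh\Sigma^{-1}\Pi_i\preceq\frac{C\delta^2}{\mu_i}\{g(\wh\Sigma,\mu_i)^2+\delta^2I\}^{-1}\preceq\frac{C\delta^2}{\mu_i}\{g(\Sigma,\mu_i)^2+\delta^2I\}^{-1}.
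\]
Thus $T^t\Pi_iT\preceq CL_i$, where the matrix $L_i=\delta^2(\Sigma/\mu_i)\{g(\Sigma,\mu_i)^2+\delta^2I\}^{-1}$ is deterministic. For deterministic $k$, the vector $\Xi k$ has covariance at most $2\|k\|^2I/n$. Hence
\[
 \E\big(\mathbf 1_{\mathcal G}\|\Pi_iT\Xi k\|^2\big)\le C\|k\|^2\Tr L_i/n .
\]
Insert this in the middle terms of \eqref{eq:rho} and \eqref{eq:Delta}, and use \eqref{eq:ki}. This gives $\E(\mathbf 1_{\mathcal G}\Delta_i^2)\le C\Tr L_i/n$. By \eqref{eq:g} and Lemma~\ref{lem:margin}(ii), each eigenvalue of $\Sigma$ contributes at most $C+r\delta^2$ to $\sum_i\Tr L_i$. So
\begin{align}\label{eq:DF}
 \E\big(\mathbf 1_{\mathcal G}\|\Delta\|_F^2\big)\le C(1+r\delta^2)\,p/n .
\end{align}

\emph{Conclusion.} By \eqref{eq:sub} and \eqref{eq:Z}, on $\mathcal G$,
\[
 \|\wh U_y-U_y\|_F\le\sqrt2\,(1+Ch/\delta)\big\{\|(I-U_y)Z_0\|_F+\|Z-Z_0\|_F\big\}.
\]
Take $L^2$-norms and use \eqref{eq:lin}--\eqref{eq:DF}, $\E\eps^2\le Cp/n$ and $\mV\le Cp/\delta^2$. The result is at most
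\[
 \sqrt{2\mV/n}+Ch\delta^{-2}\sqrt{(1+r\delta^2)p/n}.
\]
The complement of $\mathcal G$ adds at most $(pn^{-3})^{1/2}\le1/n$, which is absorbed by the second term.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
(i) The lower bound follows from Theorem~\ref{thm:lower}, since $p-r\ge p/2$. The loss is at most one, so for the upper bound we may assume $p\le n$. As $\theta$ is fixed within the class, we may use $h=\delta/C_0$. Theorem~\ref{thm:pert} gives $\|\wh U_y-U_y\|\le C\wh\eps/\delta$ when $\wh\eps\le\delta/C_0^2$. Otherwise this inequality holds trivially with a larger constant. Now use $\E\wh\eps^2\le Cp/n$.

(ii) Put $t_n^2=2(p-r)\Omega/n$. By Lemma~\ref{lem:margin}(ii), $t_n^2$ has order $p/(n\delta^2)$ and tends to zero. Apply Theorem~\ref{thm:lower} with all irrelevant variances equal to a maximizer of $\Tr J(\lambda)^{-1}$. This gives the lower bound $\psi(t_n)^2=\{1+o(1)\}t_n^2$. In Theorem~\ref{thm:risk}, the leading term is at most $t_n$. The remainder is at most
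\[
 Ct_n\sqrt{(1+r\delta^2)(p+\log n)/(n\delta^2)}=o(t_n),
\]
uniformly over the class.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:elfm}}]
Let $I_x=\diag(I_p,0)$. Let $\Gamma_\tau$ be the joint covariance of $(q+x_{y^\bot},y)$ plus $\tau I_x$. It is positive definite. Its relevant subspace is $\mR(\Sigma_q)$, and its parsimonious reductions are $\mK_s(\Sigma_q,\sigma_{q,y})$.

Let $(\mu_i,a_i,\sigma_\xi)$ be the latent structure of $(q,y)$. That of $\Gamma_\tau$ has variances $\mu_i+\tau\in[\mu_i,2\mu_i]$, coefficients $a_i\mu_i/(\mu_i+\tau)\in[a_i/2,a_i]$, and residual variance at most $\sigma_y^2$. Each $\omega_i$ therefore grows by a factor of at most $16\sigma_y^2/\sigma_\xi^2$. By Lemma~\ref{lem:margin}(iii), the margin of $\Gamma_\tau$ is at least $c\delta_*$.

The hypotheses imply $\sigma^2\le\tau$ and $\eta\le1$. With $\Gamma$ the joint covariance of $(x,y)$,
\[
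 0\preceq\Gamma+\tau I_x-\Gamma_\tau\preceq\sigma^2I_x\preceq(\sigma^2/\tau)\Gamma_\tau .
\]
Hence $\Gamma_\tau^{-1/2}\Gamma\Gamma_\tau^{-1/2}$ has norm at most $2$ and trace at most $2\Tr\{(\Gamma+\tau I_x)^{-1}\Gamma\}$. The feature block of $(\Gamma+\tau I_x)^{-1}$ dominates $(\Sigma+\tau I)^{-1}$, so
\[
 \Tr\{(\Gamma+\tau I_x)^{-1}\Gamma\}\le p+1-\tau\Tr(\Sigma+\tau I)^{-1}=1+N_\tau .
\]
By Lemma~\ref{lem:kl}, with probability at least $1-\nu$,
\[
 \|\Gamma_\tau^{-1/2}(\wh\Gamma+\tau I_x)\Gamma_\tau^{-1/2}-I\|\le C\eta .
\]
The claim follows from Theorem~\ref{thm:pert} applied to $\Gamma_\tau$.
\end{proof}

\end{document}
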